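# Mixed Decomposition for Large Scale Linear Programs: Two Counterexamples and Short Proofs of Corrected Convergence Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn and Rhee coordinate a network of linear process models through input prices and output quotas. Their main theorem asserts that a single hybrid master problem reaches the optimum in the limit whenever that optimum is finite. We show that the assertion is false, so it cannot be proved at its stated strength. Their preliminary theorem on two master problems also fails without an additional hypothesis. We give short proofs of three corrected statements. The values of the two-master method converge to the optimum if its linear programs are solvable, its subproblems return basic solutions, and its signals have a bounded subsequence. Under the same conditions, the hybrid values converge if two-master steps are inserted infinitely often. Finally, the hybrid master alone suffices for every problem with a finite optimum if the subproblems are given quadratic damping terms and sufficiently large bounds.

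## 1. Introduction

A center can steer the subdivisions of a large linear program by prices, as in Dantzig and Wolfe [4], by quotas, as in ten Kate [5], or by both. Among mixed methods, those of Kronsjö [7] and Stahl [12] keep separate primal and dual masters, while that of Obel [9] has one master.

Ahn and Rhee [2] studied both arrangements for a network in which each subdivision pays for its inputs and must meet a quota on its outputs. Assuming a finite optimum, they made two claims:

- **Claim A** (their Theorem 1). The values of the two masters converge to the optimal value.
- **Claim B** (their Theorem 3, the main result). The solutions of the single hybrid master converge to the optimum.

Neither claim holds as stated. Claim A lacks a boundedness hypothesis, which the Appendix of [2] uses tacitly. With that hypothesis restored, one inequality and one passage to the limit replace the four-part Lemma 2, the ε-estimates and the Appendix of [2]. Claim B fails even for two bounded activities, so here we modify the algorithm. Apart from compactness, our proofs use only linear programming duality and the minimax theorem.

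The techniques have precedents. Comparing two nearby iterates is Kelley's cutting-plane argument [6], and Adam et al. [1] use a similar argument for the double oracle algorithm in games. Cox [3] treats mixed subproblems as saddle point problems, and Rockafellar and Wets [11] use a saddle point master over generated proposals. Our damping terms are those of Rockafellar's proximal method of multipliers [10]. Their use with a restricted master is close to the decomposition of variational inequalities by Luna, Sagastizábal and Solodov [8]. Our contribution consists of the counterexamples and the short arguments for the setting of [2].

Let subdivision $j=1,\dots,N$ have activities $x_j$, costs $c_j$ and local constraints $T_jx_j=t_j$. Block row $i$ of $A=(A_{ij})$ is the material balance for the outputs of subdivision $i$. In stacked notation the problem is

$$(P)\qquad \text{minimize } cx\quad\text{subject to } Ax\le b,\quad x\in X=\{x\ge0:\ Tx=t\}.$$

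Throughout, $(P)$ has a finite optimal value $v$. For $y=(p,\tau)$ with $p\ge0$, put

$$L(x,y)=cx+p(Ax-b)+\tau(t-Tx).$$

On $X$ the last term vanishes, and we write $L(x,p)$. An optimal solution $x^*$ and an optimal price vector $p^*$ satisfy

$$L(x^*,p)\le v\le L(x,p^*)\qquad(x\in X,\ p\ge0).\tag{1}$$

Write $A=D+E$, where $D$ consists of the diagonal blocks. Given prices $\tilde p$ and quotas $\tilde q$, the subdivisions solve the $N$ independent parts of

$$(PRS)\qquad \text{minimize } (c+\tilde pE)x\quad\text{subject to } Dx\le\tilde q,\quad x\in X.$$

Their *reply* is an optimal solution $\bar x$ with optimal multipliers $\bar y=(\bar p,\bar\tau)$. The reply is *basic* if both come from an optimal basis. A *signal* is a pair $(\tilde x,\tilde p)\ge0$. It announces the prices $\tilde p$ and the quotas $\tilde q=b-E\tilde x$.

Section 2 treats two masters and Section 3 treats the hybrid master. The counterexamples are in Section 4.

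## 2. Convergence with Two Master Problems

Let $X_j^k$, $Y_j^k$ and $P_j^k$ be the convex hulls of the proposals $\bar x_j$, $\bar y_j$ and $\bar p_j$ received before iteration $k$. Let $X^k$, $Y^k$ and $P^k$ be their products over $j$. The two masters are

$$(PM)\qquad \phi^k=\min\{cx:\ Ax\le b,\ x\in X^k\}=\min_{x\in X^k}\ \sup_{p\ge0}L(x,p),$$

$$(DM)\qquad \psi^k=\max\{\tau t-pb:\ \tau T-pA\le c,\ y\in Y^k\}=\max_{y\in Y^k}\ \inf_{x\ge0}L(x,y).$$

They restrict $(P)$ and its dual, respectively. Let $\tilde p^k$ and $\tilde x^k$ be optimal multipliers of their inequality constraints. By duality,

$$L(\tilde x^k,y)\le\psi^k\le v\le\phi^k\le L(x,\tilde p^k)\qquad(x\in X^k,\ y\in Y^k).\tag{2}$$

**Algorithm I** ([2], Section 2)

*Step 0.* Collect a reply to guessed prices and quotas, and set $k=1$.

*Step 1.* Solve $(PM)$ and $(DM)$. Stop if $\phi^k=\psi^k$.

*Step 2.* Collect a reply $(\bar x^k,\bar y^k)$ to the signal $(\tilde x^k,\tilde p^k)$. Stop if it contains no new proposal. Otherwise increase $k$ and return to Step 1.

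**Lemma 1.** Every reply $(\bar x,\bar y)$ to a signal $(\tilde x,\tilde p)$ satisfies $L(\bar x,\tilde p)\le L(\tilde x,\bar y)$.

*Proof.* We have

$$\begin{aligned}
L(\bar x,\tilde p)+\tilde pE\tilde x
&=(c+\tilde pE)\bar x+\tilde p(D\bar x-\tilde q)\\
&\le(c+\tilde pE)\bar x\\
&\le(c+\tilde pE)\tilde x+\bar p(D\tilde x-\tilde q)+\bar\tau(t-T\tilde x)
=L(\tilde x,\bar y)+\tilde pE\tilde x.
\end{aligned}$$

The first inequality holds because $\bar x$ is feasible in $(PRS)$. The second holds because the value of $(PRS)$ is the minimum over $x\ge0$ of its Lagrangian at $\bar y$. ///

**Theorem 1.** Suppose that the linear programs met by Algorithm I are solvable and that the replies are basic. If the algorithm stops, then $\phi^k=\psi^k=v$. If it runs forever and its signals have a bounded subsequence, then $\phi^k\to v$ and $\psi^k\to v$.

*Proof.* For $k<l$, reply $k$ lies in $X^l\times Y^l$. Hence (2) gives

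$$0\le\phi^l-\psi^l\le L(\bar x^k,\tilde p^l)-L(\tilde x^l,\bar y^k).\tag{3}$$

If reply $k$ contains nothing new, (3) also holds for $l=k$, and Lemma 1 makes the gap zero.

Now let the run be infinite. A basic reply is one of finitely many affine functions of the signal, so bounded signals have bounded replies. Choose a subsequence on which both converge, and let $k<l$ tend to infinity along it. The right side of (3) tends to a limit that is nonpositive by Lemma 1. The gap is nonincreasing because the hulls grow, so it tends to zero. Finally, $v$ lies between the two values. ///

The boundedness hypothesis is automatic once some $x^\circ\in X^k$ has $Ax^\circ<b$ and some $y^\circ\in Y^k$ has $\tau^\circ T-p^\circ A<c$. Indeed, the inequalities $L(\tilde x^l,y^\circ)\le v\le L(x^\circ,\tilde p^l)$ then bound all later signals.

Boundedness can also be enforced. Give both masters artificial variables with a penalty $M$ exceeding every coordinate of $x^*$ and $p^*$. This restricts the supremum in $(PM)$ to $0\le p\le M$ and the infimum in $(DM)$ to $0\le x\le M$. Both masters are then solvable and all signals are bounded. By (1), relation (2) still holds, so the same proof applies.

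## 3. Convergence with the Hybrid Master Problem

The hybrid master is

$$\begin{aligned}
(HM)\qquad \pi^k=\min\ & cx+\textstyle\sum_j w_j\\
\text{subject to }\ & Ex+q\le b,\qquad x\in X^k,\\
& w_j\ge\bar p_j^{\,s}(A_{jj}x_j-q_j)\qquad(\text{all } j,\ s<k),
\end{aligned}$$

with $q$ and $w$ free. Let $(\tilde x^k,\tilde q^k,\tilde w^k)$ be an optimal solution, and let $\tilde p^k$ be an optimal multiplier of $Ex+q\le b$.

The display in [2] has the opposite sign on $\bar p_j^{\,s}$ and requires $q\ge0$, although a quota is the negative of an output. We regard these as misprints, since the form above is the one obtained by the derivation in [2]. Example 1 refutes Claim B under either reading.

**Algorithm II** ([2], Section 3)

*Step 0.* Collect a reply to guessed prices and quotas, and set $k=1$.

*Step 1.* Solve $(HM)$.

*Step 2.* Collect a reply to $\tilde p^k$ and $\tilde q^k$. Stop if no pair $(\bar x_j^k,\bar p_j^k)$ is new. Otherwise increase $k$ and return to Step 1.

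**Lemma 2.** The problem $(HM)$ is solvable, and $\tilde q^k=b-E\tilde x^k$ is an optimal choice of quotas. Moreover, $\tilde p^k\in P^k$ and

$$L(\tilde x^k,p)\le\pi^k\le L(x,\tilde p^k)\qquad(x\in X^k,\ p\in P^k).\tag{4}$$

Consequently $\psi^k\le\pi^k\le\phi^k$.

*Proof.* Fix $x\in X^k$. As all $\bar p^{\,s}\ge0$, the choice $q=b-Ex$ is optimal, and the least objective value is $\max_{p\in P^k}L(x,p)$. This function attains its minimum on $X^k$, which gives solvability and the left inequality.

In the dual of $(HM)$, the free variable $w_j$ forces the multipliers $\mu_{js}\ge0$ of its rows to sum to one. The free variable $q_j$ forces $p_j=\sum_s\mu_{js}\bar p_j^{\,s}$. The dual objective is then $\min_{x\in X^k}L(x,p)$, which gives the right inequality. The last assertion follows from (4) and the formulas for $\phi^k$ and $\psi^k$ in terms of $L$. ///

Relation (4) has $\pi^k$ where (2) has $\psi^k$ and $\phi^k$. For hybrid signals, the argument of Theorem 1 therefore no longer bounds $\phi^k-\psi^k$. This is the gap in the proof of Claim B, which appeals to the two-master argument. We give two repairs.

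The first repair uses only linear programs. A *check* consists of solving $(PM)$ and $(DM)$ on the current proposals and adding a basic reply to their signal.

**Theorem 2.** Run Algorithm II with checks, stopping only when a check adds nothing new. Suppose that the linear programs met are solvable. If the run is infinite, suppose also that it contains an infinite sequence of checks with bounded signals. Then the value of $(HM)$ equals $v$ at termination or converges to $v$.

*Proof.* Extra proposals do not affect (2), (3) or the monotonicity of the gap. Apply the proof of Theorem 1 to the checks, and use $\psi^k\le\pi^k\le\phi^k$. ///

The second repair keeps $(HM)$ as the only master. Fix any $\varepsilon>0$ and any $M$ strictly larger than all coordinates of some optimal pair $(x^*,p^*)$. Let

$$Z=\{x\in X:\ x\le M\}\times\{p:\ 0\le p\le M\}.$$

The *damped reply* to a signal $\tilde z=(\tilde x,\tilde p)$ is the saddle point $\bar z=(\bar x,\bar p)$ on $Z$ of

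$$K(x,p)=(c+\tilde pE)x+p(Dx-\tilde q)+\varepsilon\|x-\tilde x\|^2-\varepsilon\|p-\tilde p\|^2,$$

where $\tilde q=b-E\tilde x$ and the norm is Euclidean. Thus

$$K(\bar x,p)\le K(x,\bar p)\qquad((x,p)\in Z).\tag{5}$$

It exists by the minimax theorem: a continuous convex-concave function on a product of nonempty compact convex sets has a saddle point. The computation still splits into $N$ independent parts. For $\varepsilon=0$ and $M=\infty$ it would be $(PRS)$.

**Theorem 3.** Let $(P)$ have a finite optimum, and run Algorithm II with $\tilde q^k=b-E\tilde x^k$ and damped replies, with $\varepsilon$ and $M$ as above. If it stops, then $\tilde x^k=\bar x^k$ is optimal and $\pi^k=v$. Otherwise $\pi^k\to v$, and every limit point of the bounded sequences $\tilde x^k$ and $\bar x^k$ is optimal.

*Proof.* For $k\ge1$, all signals and replies lie in the compact convex set $Z$. Take any subsequence on which they converge, to $\tilde z$ and $\bar z$ respectively. If the algorithm stops, take the last signal and reply instead. Form $K$ at $\tilde z$. Then (5) holds by continuity.

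For $z=(x,p)\in Z$, put $G(z)=L(x,\tilde p)-L(\tilde x,p)$. This function is affine and vanishes at $\tilde z$. Expanding as in Lemma 1 gives

$$K(x,\tilde p)-K(\tilde x,p)=G(z)+\varepsilon\|z-\tilde z\|^2.\tag{6}$$

By (4), $L(\tilde x^l,\bar p^k)\le L(\bar x^k,\tilde p^l)$ for $k<l$, and also for $k=l$ at termination. Hence $G(\bar z)\ge0$. But (5) at $\tilde z$ and (6) at $\bar z$ give $G(\bar z)+\varepsilon\|\bar z-\tilde z\|^2\le0$. Therefore $\bar z=\tilde z$.

Now (5) says that (6) is nonnegative on $Z$. Apply this at $\tilde z+\theta(z-\tilde z)$, divide by $\theta$, and let $\theta\downarrow0$. We obtain $G\ge0$ on $Z$. Together with (1), this yields

$$L(\tilde x,p)\le L(x^*,\tilde p)\le v\le L(\tilde x,p^*)\le L(\tilde x,\tilde p)\qquad(0\le p\le M).$$

Taking for $p$ the vector $p^*$ with one coordinate slightly increased shows that $A\tilde x\le b$. Taking $p=0$ shows that $c\tilde x\le v$, so $\tilde x$ is optimal. Taking $p=\tilde p$ shows that $L(\tilde x,\tilde p)=v$. Since $\pi^k=L(\tilde x^k,\tilde p^k)$ and the convergent subsequence was arbitrary, the theorem follows. ///

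**Remarks**

1. Theorem 3 needs no assumption on the solvability of subproblems or on the boundedness of the run. In exchange, the subproblems are quadratic and a bound $M$ must be supplied.
2. Its proof shows that $\bar z^k-\tilde z^k\to0$. The subdivisions' own plans thus agree with the center's in the limit, which is the autonomy sought in [2].

## 4. Counterexamples

**Example 1 (Claim B is false).** Give each of two subdivisions one activity and one output:

$$\begin{array}{ll}
\text{minimize}&-2x_1+x_2\\
\text{subject to}&-x_1+x_2\le4\qquad\text{(output of 1)}\\
&\phantom{-}x_1-x_2\le0\qquad\text{(output of 2)}\\
&0\le x_1\le3,\quad 0\le x_2\le3.
\end{array}$$

The bounds are the local constraints, with slack variables suppressed. The optimal value is $v=-3$, attained at $(3,3)$.

Start Algorithm II with prices $(2,3)$ and quotas $(1,-1)$. The unique reply has $\bar x^0=(0,1)$ and $\bar p^0=(0,3)$. Table 1 shows a complete run with basic replies. Each master solution can be checked from (4).

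*Table 1. A run of Algorithm II*

| $k$ | $\pi^k$ | $\tilde x$ | $\tilde p$ | $\tilde q$ | $\bar x$ | $\bar p$ |
|---|---|---|---|---|---|---|
| 0 | | | (2, 3) | (1, −1) | (0, 1) | (0, 3) |
| 1 | −2 | (0, 1) | (0, 3) | (3, 0) | (0, 0) | (0, 1) |
| 2 | 0 | (0, 0) | (0, 1) | (4, 0) | (3, 0) | (0, 1) |
| 3 | −1 | (1, 1) | (0, 2) | (3, −1) | (3, 1) | (0, 1) |
| 4 | −1 | (1, 1) | (0, 2) | (3, −1) | (3, 1) | (0, 1) |

The algorithm stops at the nonoptimal point $(1,1)$, with value $-1$.

No rule for breaking ties avoids failure. We show by induction that $X_2^k\subseteq[0,1]$ in every run from this start. Let $d=-q_2$ be the output demanded of subdivision 2. The constraints of $(HM)$ include

$$x_1\le d,\qquad w_1\ge0,\qquad w_2\ge3(d-x_2).\tag{7}$$

Suppose that a feasible point has $d>x_2$. Replace $d$ by $x_2$, replace $x_1$ by $\min(x_1,x_2)$, and set $q_1=w_1=w_2=0$. The new point is feasible, because the interval $X_1^k$ contains $0$. The cost $cx$ rises by at most $2(d-x_2)$, while $w_1+w_2$ falls by at least $3(d-x_2)$.

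Every optimal solution therefore has $0\le d\le x_2\le1$. Subdivision 2 has the positive unit cost $1+\tilde p_1$, so it replies $\bar x_2=d$. This completes the induction. By (7), at every iteration,

$$\pi^k\ge-2d+x_2+3(d-x_2)=d-2x_2\ge-2>v.$$

In economic terms, the center never orders more than the supplier has already offered, and the supplier never offers more than is ordered.

The printed form of $(HM)$ also fails. The condition $q\ge0$ forces $x_1=d=0$, so again $X_2^k\subseteq[0,1]$. With either sign on $\bar p_j^{\,s}$ we have $w_1\ge0$ and $w_2\ge-3x_2$, and hence $\pi^k\ge-2$.

**Example 2 (Claim A is false without boundedness).** Subdivision 1 produces $u=(u_1,u_2)$. Subdivision 2 consumes $g=(g_1,g_2)$, has no output, and has the local constraint $g=(1,1)$:

$$\text{minimize } u_2\quad\text{subject to } g-u\le0,\quad g=(1,1),\quad u,g\ge0.$$

Here $v=1$. Start Algorithm I with prices $(0,1)$ and required output $(1,2)$. The reply has $\bar u^0=(1,2)$ and $\bar p^0=\bar\tau^0=(0,1)$. Define

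$$(m_k)_{k\ge1}=0,2,2,4,4,8,8,\dots,\qquad (e_k)_{k\ge1}=1,1,\tfrac12,\tfrac12,\tfrac14,\tfrac14,\dots$$

Then $m_le_k\ge2$ and $m_ke_l\le1$ for $1\le k<l$. Consider the signals

$$\tilde p^k=(m_k,0),\qquad \tilde u^k=0,\qquad \tilde g^k=(1-e_k,0).$$

They have the basic replies $\bar u^k=\tilde g^k$, $\bar g^k=(1,1)$, $\bar p^k=(0,1)$ and $\bar\tau^k=\tilde p^k$. Given the earlier replies, we verify that the masters can issue signal $l$.

In $(PM)$, every proposal $\bar u^k$ with $k\ge1$ has first coordinate below 1. Only $\bar u^0$ can carry weight, so $\phi^l=2$. The function $L(\cdot,\tilde p^l)$ equals $2$ at the initial proposal and $m_le_k\ge2$ at the others. Thus $\tilde p^l$ is an optimal multiplier.

In $(DM)$, the initial proposal is feasible with value $1=v$, so $\psi^l=1$. The function $L(\tilde x^l,\cdot)$ equals $1$ there and $m_ke_l\le1$ at the other proposals. Thus $\tilde x^l$ is an optimal multiplier.

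Every iteration brings a new $\bar u$ or a new $\bar\tau$. The run is therefore infinite, and $\phi^k=2>v$ throughout. All hypotheses of Theorem 1 hold except that $m_k\to\infty$.

## 5. Conclusion

Convergence of the two-master method follows from Lemma 1 and compactness, and its boundedness hypothesis cannot simply be dropped. The hybrid method of [2] can stop at a nonoptimal point even on a bounded problem. Under the hypotheses of Theorem 2, occasional two-master checks restore convergence of its values. With damped and bounded subproblems, the hybrid master alone gives optimal values and plans in the limit. We have not settled whether some other change to that master would give convergence with the linear subproblems $(PRS)$ and no two-master checks.
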